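# Speed Scaling On Parallel Servers with Precedence Constraints and No Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive online at $K$ identical servers with tunable speed and a convex power function. Each job is a set of preemptible tasks with arbitrary precedence constraints among them, and its constraints and task sizes are revealed when it arrives. The cost is the weighted flow time, of jobs or of tasks, plus the energy. We show that task migration can be given up in this problem. We give a deterministic algorithm that fixes the server and the speed of every task **when its job arrives**. With $1+\epsilon$ times the speed, or $1+\epsilon$ times the servers, it is $O(\epsilon^{-5})$-competitive against the optimal migratory schedule. This covers fixed-speed servers. For $P(s)=s^\alpha$ with unbounded speeds, the ratio is $O(\alpha^5)$ without augmentation. If servers may be chosen later and may be time-shared, then with the same augmentation migration can be removed from *any* online algorithm, using no more energy and increasing the flow time of every task by a factor $O(\epsilon^{-8})$. Knowledge of sizes is needed: without it, no non-migratory algorithm is constant-competitive for task-based flow time on fixed-speed servers, at any constant speedup, even with randomization and a single MapReduce job.

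## I. Introduction

In systems such as MapReduce [2] and Dryad [3], a job is a collection of tasks, and a task can start only after the tasks that produce its input are complete. The constraints of a job form a directed acyclic graph (DAG). A scheduler decides where, when and how fast each task runs. The usual objective is *flow time plus energy*, where flow time (completion minus arrival time) is summed over jobs or over tasks.

Moving a partly processed task to another server means moving its state. It is therefore desirable that an algorithm be *non-migratory*. A stronger requirement is *immediate dispatch*: every task gets its server when the job arrives, so that all tasks know in advance where to send their output.

Without precedence constraints, these restrictions are well understood. On fixed-speed servers, no online algorithm has a constant competitive ratio [4], and the optimal logarithmic ratio can be achieved without migration [5] and with immediate dispatch [6]. An algorithm is called *scalable* if, for every $\epsilon>0$, its ratio is constant when it has $1+\epsilon$ times the speed of the optimum. Scalable immediate dispatch algorithms are known for fixed speeds [7], [8] and with speed scaling [9], [10].

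With precedence constraints, less is known. Moseley et al. [11] gave scalable algorithms for job-based flow time in a two-stage model with separate fixed-speed map and reduce servers. For arbitrary DAG jobs on fixed-speed servers, scalable algorithms are due to Agrawal et al. [12] and Garg et al. [13]. Both use migration, and neither needs to know task sizes. In the offline setting, Kulkarni and Li [14] remove migration at the cost of a constant factor in speed. If completion times must be preserved exactly, a factor tending to two is necessary even for independent jobs [15].

Speed scaling with precedence constraints was studied by Pruhs et al. [16] for offline makespan, and by Sun et al. [17] for jobs made of phases of given parallelism. The work closest to ours is that of Vaze and Nair [1] on MapReduce jobs. With $P(s)=s^\alpha$, they obtain the ratio $4(2-1/K)^\alpha+o(1)$ for job-based flow time plus energy when all jobs arrive together. Their online bounds, for the task-based cost, either grow with a ratio of task sizes or require $\alpha<2$. Their model allows migration, which they regard as essential once there are precedence constraints.

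In this paper, we determine whether it is. Throughout, the servers are identical, preemption is allowed, and precedence constraints join only tasks of the same job. Our contributions are as follows.

1. For sizes known at arrival and a convex power function (Assumption 1), we give a deterministic **immediate dispatch** algorithm for arbitrary DAG jobs and arbitrary weights. With $1+\epsilon$ times the speed or the servers, it is $O(\epsilon^{-5})$-competitive for both job-based and task-based flow time plus energy (Theorem 1). Each task runs at one speed, also fixed at arrival, and there are no more preemptions than tasks. For $P(s)=s^\alpha$ with unbounded speeds, the ratio is $O(\alpha^5)$ for every $\alpha>1$ without augmentation.

2. Under the same assumptions and augmentation, **any** online algorithm can be made non-migratory, if tasks may wait before being assigned and servers may be time-shared. The energy does not increase, and the flow time of **every task** grows by a factor $O(\epsilon^{-8})$ (Theorem 2).

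3. Suppose that sizes are unknown and the algorithm has $K$ servers of fixed speed $\sigma$. For task-based flow time, every non-migratory algorithm has ratio $\Omega(K/\sigma)$ if deterministic, and $\Omega(\log K/(\sigma\log\log K))$ if randomized, on one MapReduce job (Theorem 3).The first result gives the online guarantee sought in [1], for both of its costs and with no dependence on the jobs, the sizes or $K$, although our constants are much larger. To our knowledge, no scalable non-migratory algorithm was known for arbitrary DAG jobs, even at fixed speed. With unbounded speeds and $P(s)=s^\alpha$, the random assignment of Greiner et al. [18] removes migration from a given schedule. It loses a Bell number, which is superexponential in $\alpha$, and it does not apply to bounded speeds.

The difficulty is the following. For independent jobs, it is enough that each server receives its fair share of the work over time. A job with many barriers needs all its servers to advance *together*, so the load must be level at almost every moment. Yet the set of tasks that will run together normally depends on jobs that have not arrived.

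We remove this dependence by writing the schedule in *virtual time*. On arrival, each task receives a slot of virtual time, which never changes. Later arrivals can only slow the virtual clock, so precedence constraints remain satisfied and level loads remain level. The slowdown is tied to a high power of the price charged for server time. As a result, the cost of all remaining imbalance is bounded by one application of the Hardy–Littlewood maximal inequality.

Several ingredients are borrowed. Virtual time comes from fair queueing [19]. Bounding the marginal cost of an arrival by prices follows [8], [10]. Favouring recent arrivals through a high power is related to the algorithms of [20], [21]. Giving a DAG a number of servers determined by its work and its longest chain is the idea of federated scheduling [22]. Our convex program is an interval-indexed relaxation in the style of [23].

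## II. System Model

The input is a finite sequence of jobs. Job $j$ arrives at time $a_j$ and consists of finitely many tasks with a partial order $\prec$. Task $v$ has size $q_v>0$ and weight $w_v\ge0$, and can be processed only after all $v'\prec v$ are complete. A job may also have an *end task* of size zero, which follows all its other tasks and completes when they do. Every maximal task has positive weight. Except in Section V, all this information is revealed at time $a_j$.

The flow time $F_v$ of a task of job $j$ is its completion time minus $a_j$. The cost of a schedule is $F+E$, where
$$F=\sum_v w_vF_v$$
and $E$ is the total energy. Unit weights give the task-based cost of [1]. Unit weights on the end tasks alone give its job-based cost.

**Assumption 1.** The allowed speeds form an interval $\mathcal S\subseteq(0,\infty)$. The power function $P:\mathcal S\to[0,\infty)$ is convex, and $\inf_{s\in\mathcal S}(1+P(s))/s>0$. An idle server uses no power.

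Fixed-speed scheduling is the case $\mathcal S=\{1\}$, $P=0$.

A server may be *time-shared*, that is, it may divide its time among several tasks, each run at its own speed. The shares of one server sum to at most one, and so do the shares of one task. The algorithm of Section III does not use time-sharing.

Call $d$ an *allowed duration* of $v$ if $q_v/d\in\mathcal S$, and let $E_v(d)=d\,P(q_v/d)$. This is a convex function on an interval. For an end task, the only allowed duration is $0$, with $E_v(0)=0$. If a schedule spends total server time $d$ on $v$, then $d$ is allowed, and by Jensen's inequality $v$ uses energy at least $E_v(d)$.

**Definition 1.** An algorithm is *non-migratory* if each task is processed on only one server. It is an *immediate dispatch* algorithm if, in addition, that server is chosen when the job arrives.

**Definition 2.** Let $0<\epsilon\le1$. An *$\epsilon$-augmented* algorithm has $N$ servers, each of which does work at rate $\sigma s$ when set to speed $s$, using power $P(s)$. Here either $(N,\sigma)=(K,1+\epsilon)$ or $(N,\sigma)=(\lceil(1+\epsilon)K\rceil,1)$.

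The benchmark OPT is any offline schedule on $K$ unaugmented servers that respects the precedence constraints. It may migrate and time-share freely. Its quantities carry a star. An algorithm is $c$-competitive if always $F+E\le c(F^*+E^*)$.

**Remark 1.** The task-based analysis in [1] drops the precedence constraints for OPT. That benchmark cannot give a size-independent ratio. With $P(s)=s^\alpha$, one unit map task followed by $r$ sufficiently small reduce tasks costs $\Omega(r^{1-1/\alpha})$ with the constraints, and $O(1)$ without them.

Fix $k=\lceil 40/\epsilon\rceil\ge40$. Both of our algorithms use the next two lemmas.

**Lemma 1.** Consider some tasks of one job, with allowed durations of total $V$, such that every chain among them has total duration at most $D$. They have a non-preemptive schedule of some length $\ell$ on $m\le N$ augmented servers such that
$$p:=\frac{m\ell}{N}\le\frac{1+1/k}{1+\epsilon}\cdot\frac VK,$$
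and either $m=N$ or $\ell\le(k+1)D$.

*Proof.* If $V=0$, take $m=1$ and $\ell=0$. Otherwise, use list scheduling on $m=\min\{N,\lceil V/(kD)\rceil\}$ servers. Graham's bound [24] states that $m\sigma\ell\le V+(m-1)D$, which is at most $(1+1/k)V$. The first claim follows since $\sigma N\ge(1+\epsilon)K$. If $m<N$, then $\ell\le V/m+D\le(k+1)D$. ∎

We call this schedule a *block*, with *width* $m$, *length* $\ell$ and *volume* $p$. The *spread* of a vector is its largest entry minus its smallest.

**Lemma 2.** Add $x\ge0$ to the $m$ smallest entries of a vector in $\mathbb R^N$ with spread $\delta$. The new spread is at most $\max\{\delta,x\}$, and it equals $\delta$ if $m=N$.

*Proof.* A raised entry exceeds an unraised one by at most $x$. No other difference increases. ∎

## III. Flow Time Plus Energy with Immediate Dispatch

The algorithm keeps a *virtual clock* $\theta$, initially $0$. It also keeps a *price* $h(u)$ and server *loads* $y_1(u),\dots,y_N(u)$, which are functions of virtual time $u\ge0$. They are right-continuous step functions of bounded support, initially zero. The load $y_n(u)$ is the real time booked on server $n$ per unit of virtual time. Define
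$$y=\frac1N\sum_n y_n,\qquad z=y+h^k,\qquad \zeta=\max_n y_n+h^k .$$
The clock will take real time $\zeta(u)\,du$ to cross $du$. With perfectly level loads it would take $z(u)\,du$. We maintain the invariants
$$h\text{ is nonincreasing on }[\theta,\infty),\qquad y\le k\,h^k. \tag{1}$$

**Algorithm:** When a job arrives, perform the following five steps. Simultaneous arrivals are handled one at a time.

*Step 1 (quote).* For $T>0$, let
$$Q(T)=\min\Big\{b\ge0:\ \int_{\{u\ge\theta:\ h(u)>b\}}z(u)\,du\le T\Big\}. \tag{2}$$
This is the price forecast for real time $T$ from now. It is nonincreasing in $T$. By minimality,
$$Q(T)>0\ \Longrightarrow\ \int_{\{u\ge\theta:\ h(u)\ge Q(T)\}}z(u)\,du\ge T. \tag{3}$$

*Step 2 (speeds and targets).* Let $\Lambda=960k^4$. For each task $v$ of the job, consider a number $c_v$, a finitely supported probability vector $(x_{vi})_{i\in\mathbb Z}$, and allowed durations $d_{vi}$. Write $\bar d_v=\sum_i x_{vi}d_{vi}$. The program is
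$$\text{minimize}\quad\sum_v\Big[\Lambda w_vc_v+\sum_i x_{vi}\Big(E_v(d_{vi})+\frac{d_{vi}Q(2^i)}{K}\Big)\Big] \tag{4}$$
subject to
$$c_v\ge\sum_i x_{vi}2^i,\qquad c_v\ge\bar d_v,\qquad c_v\ge c_{v'}+\bar d_v\quad(v'\prec v),$$
$$\sum_v\sum_{i'\le i}x_{vi'}d_{vi'}\le K2^i\quad(i\in\mathbb Z).$$
It is convex in the variables $c_v$, $x_{vi}$ and $x_{vi}d_{vi}$, and its infimum is positive by Assumption 1. Take a solution whose value, denoted val, is at most $1+1/k$ times the infimum.

The *target* $T_v$ is the least integer power of $4$ that is at least $2k^3c_v$. Let $d_v$ be the mean of $d_{vi}$ under $(x_{vi})_i$, conditioned on $2^i\le T_v/2$. Task $v$ is given the speed $q_v/d_v$.

*Step 3 (windows).* Tasks with the same target form a *group*. Number the groups $g=1,2,\dots$ by increasing target $T_g$. Let $W_g>0$ be the total weight of groups $g,g+1,\dots$, and set
$$b_g=\max\{Q(T_g),\ kW_g\}.$$
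Let $\tau_g$ be the integer power of $2$ with
$$T_g\le\tau_gb_g^k<2T_g. \tag{5}$$
The *window* $I_g$ is the dyadic interval $[r\tau_g,(r+1)\tau_g)$, $r\in\mathbb Z$, whose left endpoint lies in $[\theta+\tau_g,\theta+2\tau_g)$. Its right endpoint $f_g$ satisfies $f_g<\theta+3\tau_g$.

*Step 4 (servers).* Make group $g$ into a block with parameters $(m_g,\ell_g,p_g)$, using Lemma 1 with $D=T_g/k^3$. Assign it to the $m_g$ servers of least load on $I_g$, and add $\ell_g/\tau_g$ to their loads on $I_g$. Lemmas 3 and 4 show that this is well defined. Map the time axis $[0,\ell_g)$ of the block affinely onto $I_g$. Each task of positive size now has a server and a *slot* in virtual time.

*Step 5 (price).* Let $\lambda_g=(y^+/k)^{1/k}$, where $y^+$ is the new mean load on $I_g$. Let $W(u)$ be the total weight of the groups with $f_g>u$. For $u\ge\theta$, replace $h(u)$ by
$$h^+(u)=\max\Big\{h(u)+W(u),\ \ kW(u),\ \max_{g:\,f_g>u}\lambda_g\Big\}. \tag{6}$$
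This preserves (1).

*Between arrivals,* the clock advances at rate $d\theta/dt=1/\zeta(\theta)$ if $h(\theta)>0$, and waits otherwise. Each server considers its unfinished tasks whose slots have begun, and runs the one whose slot ends first. Ties are broken in a fixed order.

A preemption occurs only when a slot begins, so there are no more preemptions than tasks. Our main result is the following.

**Theorem 1.** Under Assumption 1, this $\epsilon$-augmented immediate dispatch algorithm respects all precedence constraints and satisfies
$$F+E\le\frac4\epsilon\big(E^*+2\Lambda F^*\big).$$
In particular, it is $O(\epsilon^{-5})$-competitive.

**Corollary 1.** Suppose also that $\mathcal S=(0,\infty)$ and that $P((1+\epsilon)s)\le\gamma P(s)$ for all $s$, where $\gamma\ge1$. Then there is a deterministic $O(\gamma\epsilon^{-5})$-competitive immediate dispatch algorithm without augmentation. For $P(s)=s^\alpha$ with $\alpha>1$, the ratio is $O(\alpha^5)$.

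*Proof.* Run at speed $(1+\epsilon)s$ whenever the augmented algorithm sets speed $s$. For $s^\alpha$, take $\epsilon=1/\alpha$ and $\gamma=3$. ∎

We now prove Theorem 1, beginning with the correctness of the algorithm. The first lemma is proved in Appendix A.

**Lemma 3.** If $v'\prec v$, then $T_{v'}\le T_v$. Every chain in group $g$ has total duration at most $T_g/k^3$, and $p_g\le T_g$. Moreover,
$$\sum_v\Big[\Lambda w_vc_v+E_v(d_v)+\frac{d_vQ(T_v)}K\Big]\le\Big(1+\frac1k\Big)\mathrm{val}.$$

**Lemma 4.** The following hold at every arrival.

(a) The windows $I_1,I_2,\dots$ are disjoint and in increasing order.

(b) Before the arrival, every load $y_n$ is constant on $I_g$.

(c) Before the arrival, $h\le b_g$ on $I_g$.

(d) After the arrival, $\int_\theta^{\theta+\tau_g}z\ge T_g$.

*Proof.* (a) Since $T_{g+1}\ge4T_g$ and $b_{g+1}\le b_g$, we have $\tau_{g+1}\ge4\tau_g$. Also $I_g\subseteq[\theta+\tau_g,\theta+3\tau_g)$.

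(b) Dyadic intervals are nested or disjoint, so it suffices to rule out an earlier window $I'\subsetneq I_g$. Such a window was chosen at a clock value $\theta'\le\theta$, so it begins before $\theta'+2|I'|\le\theta+\tau_g$. But $I_g$ begins no earlier than $\theta+\tau_g$.

(c) By (1), the set $\{u\ge\theta:h(u)>b_g\}$ is an interval beginning at $\theta$. On it $z\ge b_g^k$, and by (2) the integral of $z$ over it is at most $T_g$. By (5), its length is at most $\tau_g$.

(d) If $h^+\ge b_g$ throughout $[\theta,\theta+\tau_g)$, use (5). Otherwise (6) shows that $b_g>kW_g$, so $b_g=Q(T_g)$. The interval $\{u\ge\theta:h(u)\ge b_g\}$ then lies inside $[\theta,\theta+\tau_g)$, and (3) applies. ∎

Let $\pi(t)$ be the value of $h(\theta)$ at real time $t$, and let $\Pi=\int\pi(t)\,dt$. The price and the loads only increase, and never change behind the clock. Hence, in terms of their final values,
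$$\Pi=\int_0^\infty h(u)\zeta(u)\,du<\infty. \tag{7}$$

**Lemma 5.** Every task of positive size is complete when the clock reaches the end of its slot. All precedence constraints are respected, and $F\le\Pi$.

*Proof.* Fix a server $n$. Regard its tasks as independent, with release times and deadlines equal to the real times at which the clock first reaches the two ends of their slots.

Consider the following time-shared schedule. While the clock is in the slot of a task of group $g$, give that task the share $(\ell_g/\tau_g)/\zeta(\theta)$. These shares sum to at most $y_n(\theta)/\zeta(\theta)\le1$. A task receives $\ell_g/\tau_g$ times the length of its slot, which is exactly its processing time in the block.

So the deadlines are feasible. On one preemptive server, earliest deadline first meets every feasible set of deadlines [25]. This is the rule that the server follows.

If $v'\prec v$, the slot of $v'$ ends no later than that of $v$ begins. Within a group this holds by the definition of a block, and across groups by Lemmas 3 and 4(a).

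Finally, a task that has arrived and is unfinished has a window ending after $\theta$. By (6), its arrival added its weight to $h$ up to the end of that window. So the unfinished weight at time $t$ is at most $\pi(t)$. ∎

**Lemma 6.** If a job arriving at time $a$ receives the quote $Q$, then $\pi(t)\ge Q(T)$ for all $t\in[a,a+T)$.

*Proof.* Assume $Q(T)>0$. By (1) and (3), $h\ge Q(T)$ on an interval that begins at $\theta$ and over which $\int z\ge T$. The functions only increase, and $\zeta\ge z$. So the clock needs real time at least $T$ to cross this interval. ∎

We consider the potential function
$$\Phi=\int_0^\infty hz\,du=\int_0^\infty\big(hy+h^{k+1}\big)\,du.$$
It starts at zero and changes only at arrivals. The next lemma, proved in Appendix B, says that a job increases it by little more than the quoted cost.

**Lemma 7.** Let $\rho=(1+8/k)(1+1/k)/(1+\epsilon)$, so that $\rho\ge1/2$. An arrival increases $\Phi$ by at most
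$$\rho\sum_v\Big[\Lambda w_vc_v+\frac{d_vQ(T_v)}K\Big].$$

The potential is what $\Pi$ would be if the loads were level. The key step is to bound the difference. A pointwise comparison is not available, since a narrow block may lie in a window where $z$ is very small. However, Lemma 4(d) says that $z$ was then large on average shortly before.

We use the one-sided Hardy–Littlewood inequality [26]. For $f\ge0$ on $\mathbb R$, let $\mathcal Mf(u)=\sup_{x>0}\frac1x\int_{u-x}^uf$. Then for every $r>1$,
$$\|\mathcal Mf\|_r\le\frac r{r-1}\|f\|_r. \tag{8}$$

**Lemma 8.** After the last arrival, $\Pi\le(1+4/k)\Phi$.

*Proof.* Use the final functions, extended by zero to $u<0$. Fix $u$, and consider any block of width less than $N$ whose window $I_g$ contains $u$. Let $\theta$ be the clock value at its arrival. By Lemma 4(d),
$$T_g\le\int_\theta^uz\le3\tau_g\,\mathcal Mz(u).$$
Lemma 1 gives $\ell_g\le(k+1)T_g/k^3$. So this block added at most $3(k+1)k^{-3}\mathcal Mz(u)$ to the smallest loads at $u$. By Lemma 2, the final spread at $u$ obeys the same bound, however many blocks there are. Therefore
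$$\zeta-z\le3(k+1)k^{-3}\,\mathcal Mz. \tag{9}$$

Let $r=1+1/k$. We have $\int h^{k+1}\le\Phi$. By (1), $z\le(k+1)h^k$, and so $\int z^r\le(k+1)^{1/k}\Phi$. Hölder's inequality and (8) give
$$\int h\,\mathcal Mz\le\|h\|_{k+1}\,(k+1)\|z\|_r\le(k+1)^{1+\frac1{k+1}}\,\Phi.$$
By (7) and (9), $\Pi-\Phi\le3(k+1)^{2+1/(k+1)}k^{-3}\Phi$. For $k\ge40$ this is at most $4\Phi/k$. ∎

*Proof of Theorem 1.* Let $d_v^*$ be the server time that OPT spends on $v$, and let $i(v)$ satisfy $F_v^*\le2^{i(v)}<2F_v^*$. For each job $j$, set
$$x_{v,i(v)}=1,\qquad d_{v,i(v)}=d_v^*,\qquad c_v=2F_v^*.$$
This is feasible for (4). In particular, the last constraint holds because OPT processes the tasks with $i(v)\le i$ within $[a_j,a_j+2^i]$.

Let $Q_j$ be the quote of job $j$. By Lemma 6, $\pi(t)\ge Q_j(2^{i(v)})$ whenever OPT processes its task $v$. Since OPT has $K$ servers,
$$\sum_j\sum_{v\in j}\frac{d_v^*\,Q_j(2^{i(v)})}{K}\le\Pi.$$
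So the infima of the programs (4) sum to at most $E^*+2\Lambda F^*+\Pi$.

The algorithm uses energy $E\le\sum_vE_v(d_v)$. Summing Lemmas 7 and 3 over the jobs,
$$\Phi+\rho E\le\rho(1+1/k)^2\big(E^*+2\Lambda F^*+\Pi\big).$$
Multiply by $1+4/k$ and use Lemma 8. The factor on the right becomes
$$\frac{(1+4/k)(1+8/k)(1+1/k)^3}{1+\epsilon}\le\frac{e^{15/k}}{1+\epsilon}\le\frac{1+\epsilon/2}{1+\epsilon}\le1-\frac\epsilon4.$$
Hence $\frac\epsilon4\Pi+\frac12E\le E^*+2\Lambda F^*$. Lemma 5 completes the proof. ∎

**Remark 2.** Suppose $\mathcal S=[s_{\min},s_{\max}]$, and let $q_{\min}$ be the least positive size in the job. Then (4) can be restricted to the indices with
$$q_{\min}/s_{\max}\le2^i\le2\max\Big\{\sum_vq_v/s_{\min},\ \int_\theta^\infty z\Big\}.$$
The solution built from OPT uses no smaller index. Its larger indices can be lowered to the top of this range, where the quote is zero and the last constraint is slack. For fixed speeds, (4) is then a finite linear program.

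*Discussion:* After dispatch, the servers share only a clock, and no server has to check whether the predecessors of a task are complete. Augmentation cannot be dropped from Theorem 1, because the theorem covers fixed speeds, where the lower bound of [4] applies.

## IV. Per Task Flow Time without Migration

Theorem 1 concerns one objective. In this section, we allow tasks to wait before being assigned, and obtain a guarantee for every task. Let $A$ be any online algorithm on $K$ unaugmented servers, possibly migratory. We simulate it in the background. Let $F_v^A$ be its flow time for $v$, and $d_v$ the server time it spends on $v$. We run $v$ at speed $q_v/d_v$.

Let $R=k^4$. For $c\in\mathbb Z$, the tasks of job $j$ with $R^{c-1}<F_v^A\le R^c$ form a group of *class* $c$. A nonempty group is *released* at time $a_j+R^c$, by which time the simulation has determined it. Its chains have duration at most $R^c$, and we make it into a block by Lemma 1 with $D=R^c$.

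**Definition 3.** A *bundle* consists of a length $L>0$ and a fraction of each of finitely many blocks that have been assigned to servers. A fraction $\phi$ of a block of length $\ell$ puts load $\phi\ell$ on each of its servers. The bundle is *level* if its mean load is at most $L$ and its loads have spread at most $L/k$.

Sums and positive multiples of level bundles are level. A bundle that contains no blocks is level, and we call it *padding*.

To *run* a level bundle, scale it down so that its length decreases at rate $k/(k+1)$. A block with fraction $\phi$ receives the share $\phi\ell/((1+1/k)L)$ on each of its servers. This is feasible, since no load exceeds $(1+1/k)L$. All servers of a block advance through its schedule at the same rate, so its internal precedence constraints hold. The block is complete once fractions summing to one have been run.

**Algorithm:** Keep at most one bundle of each class, and always run the bundle of lowest class. Call a class $c$ *clear* if there is no bundle of class at most $c$. Let $L_c=k(k+1)R^c$. As long as some clear class has released blocks waiting, take the largest such class $c$ and *form* its bundle as follows.

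1. Cut total length $L_c$ from the existing bundles, in increasing order of class, and add padding if they do not suffice. Add the pieces into one bundle.
2. Take the waiting blocks of class $c$ one at a time. Assign each to the servers of least load in this bundle, put all of it in the bundle, and increase the length by its volume.

A class $c$ block of width less than $N$ has length at most $(k+1)R^c=L_c/k$. So by Lemma 2, all bundles are level.

**Theorem 2.** Under Assumption 1, this online $\epsilon$-augmented algorithm, which uses time-sharing, is non-migratory and respects all precedence constraints. It uses no more energy than $A$, and every task satisfies $F_v\le k^8F_v^A$.

*Proof.* The energy used on $v$ is at most $E_v(d_v)$, which is at most the energy $A$ uses on it.

Fix a class $c$, and call a bundle or block *low* if its class is at most $c$. Low blocks released during $[t,t']$ were processed by $A$ during $[t-R^c,t']$. By Lemma 1 and $\epsilon\ge40/k$, their total volume is at most
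$$\frac{1+1/k}{1+\epsilon}\,(t'-t+R^c)\le\Big(1-\frac{19}k\Big)(t'-t+R^c). \tag{10}$$

A *round* begins when a low bundle is formed while $c$ is clear, and ends when $c$ is next clear. The next round may begin at the same instant. All waiting low blocks are assigned at the start of a round, and none waits outside the rounds. Only low bundles are formed or run during a round. So a low block is complete by the end of the round in which it is assigned.

We claim that in one round, the length taken from padding and from bundles that are not low is at most $2L_c$. A formation takes such length only after using up all low bundles. The new bundle is then the only low one, and all later formations in the round have smaller class. So these formations have strictly decreasing classes, and they take at most $\sum_{c'\le c}L_{c'}\le2L_c$.

Thus a round that lasts for time $X$ and assigns volume $U$ satisfies $\frac k{k+1}X\le2L_c+U$. Call the round *long* if $X>kL_c$. A long round has $U\ge(1-3/k)X$.

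Take a maximal sequence of back-to-back long rounds, lasting for total time $X$. The blocks that it assigns were released during the sequence, or during an immediately preceding round that is not long. By (10),
$$\Big(1-\frac3k\Big)X\le\Big(1-\frac{19}k\Big)(X+kL_c+R^c),$$
so $X\le k(k+1)L_c/16$. This bound exceeds $kL_c$. Hence every round lasts at most $k^2(k+1)^2R^c/16\le k^4R^c/15$.

A class $c$ block of job $j$ is complete within two rounds of its release, and hence by time $a_j+R^{c+1}$. No later group of the job is released before that time, so the precedence constraints between groups hold. Finally, each task of the group has $F_v\le R^{c+1}<R^2F_v^A=k^8F_v^A$. ∎

*Discussion:* Suppose that $A$ is competitive for a monotone norm of the job or task flow times, with or without energy. Then so is its non-migratory version, up to a factor $O(\epsilon^{-8})$. The construction also applies when $A$ itself has faster servers. Every scalable algorithm for such an objective therefore has a scalable non-migratory counterpart when sizes are known. An example is the algorithm of [27] for the maximum flow time of DAG jobs.

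## V. Task Based Flow Time with Unknown Sizes

Both algorithms above use the task sizes, while the migratory algorithms of [12], [13] do not. In this section, we show that this difference is unavoidable. The algorithm now sees the precedence constraints, but learns the size of a task only when it completes. A task is tied to a server from the moment it is first processed.

**Theorem 3.** Let $K\ge20$ and $\sigma\ge1$. Consider task-based flow time, with unit weights and no energy cost, for one MapReduce job with unknown sizes. Let a non-migratory algorithm have $K$ servers of fixed speed $\sigma$, and let OPT have $K$ servers of speed $1$. The competitive ratio is $\Omega(K/\sigma)$ if the algorithm is deterministic, and $\Omega\big(\frac{\log K}{\sigma\log\log K}\big)$ if it is randomized.

*Proof.* Let $L=\sigma K^2$ and $M=2\lceil K^2L\rceil$. The job arrives at time $0$. It has $M$ map tasks, all of which precede its $K$ reduce tasks. A uniformly random set of $K^2$ map tasks are *candidates*. Each candidate is either *medium*, of size $\sigma$, or *long*, of size $L$. All other tasks have size $M^{-2}$.

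Suppose that $Z$ candidates are long. OPT runs the small map tasks first, then the medium ones, then the long ones, and then the reduce tasks. The small map tasks cost at most $1$ in total. The medium ones finish by time $1+\sigma K$. The remaining $Z+K$ tasks finish by time $(Z/K+2)L$. So
$$F^*=O\big((1+Z/K)^2KL\big). \tag{11}$$

Fix a deterministic algorithm. No candidate completes before time $1$, so until then its behaviour does not depend on which candidates are long.

In the run with only medium candidates, list the map tasks in the order in which they are started. Unstarted map tasks are indistinguishable, so the candidates occupy uniformly random positions in the list. With probability at least $1/2$, its first half contains at least $K^2/2$ candidates. Fix such a set of candidates.

If fewer than $M/2$ map tasks are started before time $1$, then $F\ge M/2\ge K^2L$, whichever candidates are long. Otherwise, at least $K^2/2$ candidates are tied to servers before time $1$. If $r$ long tasks are tied to one server, the reduce tasks alone give
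$$F\ge KrL/\sigma. \tag{12}$$

For the deterministic bound, take $Z=0$ in the first case. In the second case, some server holds at least $K/2$ candidates, and we make $\lceil K/2\rceil$ of these the only long tasks. By (11) and (12), the ratio is $\Omega(K/\sigma)$.

For the randomized bound, make each candidate long independently with probability $1/K$. Then $\mathbb E F^*=O(KL)$. Let $r$ be the largest integer with $(5r)^r\le K$, so that $r=\Theta(\log K/\log\log K)$. Let $b=\lfloor K/4\rfloor\ge K/5\ge r$.

In the second case, the tied candidates contain at least $(K^2/2-Kb)/b\ge K$ disjoint sets of size $b$, each on a single server. Independently, each set has at least $r$ long tasks with probability at least
$$\binom brK^{-r}\Big(1-\frac1K\Big)^b\ge\frac34(5r)^{-r}\ge\frac3{4K}.$$
So (12) holds with probability at least $1-e^{-3/4}>1/2$. It always holds in the first case. Altogether $\mathbb EF\ge KrL/(4\sigma)$, and Yao's principle gives the claim. ∎

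*Discussion:* With migration, these instances admit ratio $3$ at speed $1$ without knowledge of sizes [28]. Without precedence constraints, random dispatch is scalable without knowledge of sizes [7]. The randomized lower bound thus comes from the combination of precedence constraints, unknown sizes and no migration.

## VI. Conclusions

On identical servers with known task sizes, precedence constraints within jobs do not make migration necessary. A small augmentation suffices to fix every server and every speed on arrival, and for power laws with unbounded speeds no augmentation is needed. With unknown sizes and fixed speeds, migration is necessary for the task-based cost.

We have not optimized the constants, and we do not know the best exponents of $1/\epsilon$. We also leave open whether a randomized non-migratory algorithm can be scalable for the job-based cost when sizes are unknown.

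## Appendix A: Proof of Lemma 3

If $v'\prec v$, then $c_{v'}\le c_v$, and so $T_{v'}\le T_v$.

By Markov's inequality, the event $2^i>T_v/2$ has probability at most $2c_v/T_v\le k^{-3}$ under $(x_{vi})_i$. Conditioning on its complement therefore multiplies the mean of any nonnegative quantity by at most $1/(1-k^{-3})\le1+1/k$.

In particular, $d_v\le2\bar d_v$. So a chain ending at $v$ has total duration at most $2c_v\le T_v/k^3$.

The last constraint of (4), taken at $2^i=T_g/2$, shows that group $g$ has total duration at most $(1+1/k)KT_g/2$. Lemma 1 then gives $p_g\le(1+1/k)^2T_g/2\le T_g$.

Finally, $E_v$ is convex, and $Q(T_v)\le Q(2^i)$ whenever $2^i\le T_v/2$. So $E_v(d_v)+d_vQ(T_v)/K$ is at most the conditional mean of $E_v(d_{vi})+d_{vi}Q(2^i)/K$. Summing over $v$ gives the last claim. ∎

## Appendix B: Proof of Lemma 7

Write $h,y$ for the functions before the arrival, and $h^+,y^+$ for those after it. By (1),
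$$y\,(h^+-h)\le kh^k(h^+-h)\le(h^+)^{k+1}-h^{k+1}.$$
So the increase of the potential satisfies
$$\Delta\Phi\le\int h^+(y^+-y)+2\int\big((h^+)^{k+1}-h^{k+1}\big). \tag{13}$$
Let $h_1=\max\{h+W,kW\}$. By (6), for $u\ge\theta$,
$$(h^+)^{k+1}-h^{k+1}\le\big(h_1^{k+1}-h^{k+1}\big)+\sum_{g:\,f_g>u}\big(\lambda_g^{k+1}-h^{k+1}\big)_+,$$
where $(x)_+=\max\{x,0\}$. We bound the three resulting contributions.

**The new weights.** Put $f_0=\theta$. On $[f_{g-1},f_g)$ we have $W=W_g$. Let $H=\max\{h,kW_g\}$. Then $h_1\le(1+1/k)H$, so $h_1^k\le3H^k$.

If $h\ge kW_g$, then $h_1=h+W_g$, and $h_1^{k+1}-h^{k+1}\le(k+1)W_gh_1^k$. If $h<kW_g$, then $h_1\le(k+1)W_g$, and the same inequality holds.

Since $H\le\max\{h,b_g\}$, relations (2) and (5) give
$$\int_\theta^{f_g}H^k\le\int_{\{u\ge\theta:\ h>b_g\}}z+3\tau_gb_g^k\le7T_g.$$
Therefore
$$\int_\theta^\infty\big(h_1^{k+1}-h^{k+1}\big)\le21(k+1)\sum_gW_gT_g. \tag{14}$$

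**The levels $\lambda_g$.** On $I_g$, the mean load $y$ is constant and increases by $p_g/\tau_g$. By (1), this constant is at most $kh(u)^k$ for every $u\in[\theta,f_g)$. So for all such $u$,
$$\lambda_g^k\le h(u)^k+\frac{p_g}{k\tau_g}. \tag{15}$$
Take $u\in I_g$, and use Lemma 4(c) and $p_g\le T_g\le\tau_gb_g^k$. This gives $\lambda_g^k\le(1+1/k)b_g^k$, and hence $\lambda_g\le(1+1/k)b_g$.

For $\lambda\ge h\ge0$, we have $\lambda^{k+1}-h^{k+1}\le(1+1/k)\lambda(\lambda^k-h^k)$. Combining this with (15) and $f_g-\theta<3\tau_g$,
$$\int_\theta^{f_g}\big(\lambda_g^{k+1}-h^{k+1}\big)_+\le\frac3k\Big(1+\frac1k\Big)^2b_gp_g\le\frac{7}{2k}\,b_gp_g. \tag{16}$$

**The new loads.** On $I_g$, every term of (6) is at most $(1+1/k)b_g$. This follows from Lemma 4(c), from $kW_g\le b_g$, and from $\lambda_{g'}\le(1+1/k)b_{g'}\le(1+1/k)b_g$ for $g'\ge g$. So
$$\int h^+(y^+-y)\le\Big(1+\frac1k\Big)\sum_gb_gp_g. \tag{17}$$

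Substitute (14), (16) and (17) in (13), and use $b_gp_g\le Q(T_g)p_g+kW_gT_g$. Since $42(k+1)+(k+8)\le45k$,
$$\Delta\Phi\le\Big(1+\frac8k\Big)\sum_gQ(T_g)p_g+45k\sum_gW_gT_g.$$
By Lemma 1, the first term is at most $\rho\sum_vd_vQ(T_v)/K$. The targets of the groups are distinct powers of $4$, and $T_v<8k^3c_v$. So the second term is at most
$$60k\sum_vw_vT_v\le480k^4\sum_vw_vc_v\le\rho\Lambda\sum_vw_vc_v.$$
This proves the lemma. ∎
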